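\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill\IEEEQED}

\begin{document}

\title{Third-Order Moderate Deviation Analysis of Optimal Privacy Amplification for Positive Full-Rank Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the hybrid bound of Watanabe and Hayashi on privacy amplification can be improved in the moderate deviation regime. The source is i.i.d.\ on finite alphabets, and its probability matrix is positive with linearly independent rows. The variational distance is at most $e^{-t}$, where $n^{1/3}\log n\le t=o(n)$. In this regime the hybrid bound and the smooth min-entropy converse differ by a constant multiple of $t$. We show that the longest key obtainable by any function exceeds the hybrid bound by $\Gamma t+o(t)$ for an explicit constant $\Gamma$. One inequality in the canonical correlations of the source decides whether $\Gamma$ vanishes. It vanishes for the binary symmetric source, so the hybrid bound is optimal there up to $o(t)$ and the min-entropy converse is not attainable. When $\Gamma>0$, a source-dependent hashing scheme attains the gain.
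\end{abstract}

\section{Introduction}

Privacy amplification \cite{bbcm} turns a string about which Eve has partial knowledge into a shorter key that is almost uniform and almost independent of that knowledge. Its performance is measured by the largest key length $\ell$ for which the variational distance from an ideal key is at most $\eps$.

Watanabe and Hayashi \cite{wh} compared the min-entropy bound \cite{rw} with the exponential bound \cite{h13}, and gave a hybrid bound that interpolates between them. Their plots for the binary symmetric source leave a gap between the hybrid bound and the converse. For small $\eps$ the gap is of order $\log(1/\eps)$, even when the smooth min-entropy in the converse is evaluated exactly.

Later work has not located $\ell$ inside this gap. The converses that hold for all functions \cite{ysp,renes,rt} are of min-entropy or hypothesis testing type. The exponential bound has the right exponent for random binning \cite{hw,cglq} and for strongly $4$-universal families \cite{rc}, but these results concern ensemble averages. Other choices of hash function can do better \cite{h13,cglq}. In particular, Hayashi \cite{h13} showed that a source-dependent function does better when Eve has no side information. The difference between the best function and an ensemble is discussed in \cite[Sec.~II]{rc}, and it also arises in soft covering \cite{yc,hpw}.

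The purpose of this paper is to close the gap up to $o(\log(1/\eps))$. We do so for positive sources of full row rank, in the range $n^{1/3}\log n\le\log(1/\eps)=o(n)$. Two effects determine the answer.

The first effect gives a new converse. The min-entropy converse counts only strings whose posterior probability exceeds the mass of one key value. Without side information, smaller strings can be packed evenly. With side information, the packing has to work for all nearby observations of Eve at once. We use this to show that a secure key can hardly help Eve to estimate individual symbols, even on events of probability only slightly above $\eps$. As a result, the equivocation of the key is almost constant along a path of joint types whose $X$-marginal is fixed.

The second effect gives a better scheme. The error of random hashing comes from strings whose $X$-type is near one atypical type. It helps to send all these strings to a small group of key values, provided that Eve cannot tell whether the key lies in that group. How small the group can be is a Gaussian deconvolution problem, which we solve with Hermite functions.

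Several ingredients have earlier counterparts. Hashing according to the type follows \cite{h13}. Integrating posterior marginals along a path of channels is the idea behind the I-MMSE relation \cite{gsv} and the area theorem \cite{mmru}. Extremal analytic functions are used to invert noise in population recovery \cite{psw}.

Section \ref{sec:pre} collects known facts, and Section \ref{sec:main} states the result. Sections \ref{sec:conv} and \ref{sec:dir} prove its two parts, with the proofs of the lemmas in the Appendix. Section \ref{sec:num} evaluates the result for binary sources.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

Logarithms are natural. Let $P=P_{XZ}$ be a distribution on a finite set ${\cal X}\times{\cal Z}$ with $|{\cal X}|\ge2$. We write $P(x|z)$ for $P_{X|Z}(x|z)$.

\begin{definition}
The source $P$ is \emph{regular} if all its entries are positive and the rows $P(x,\cdot)$ are linearly independent.
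\end{definition}

For a regular source, the posteriors $P(\cdot|z)$ span $\mathbb R^{\cal X}$. Let $(\bX,\bZ)\sim P^n$. For $f:{\cal X}^n\to{\cal S}$, put $S=f(\bX)$, $M=|{\cal S}|$, and, as in \cite{wh},
\[
d(f|P^n)=\frac12\sum_{s,\bz}\Big|P_{S\bZ}(s,\bz)-\frac{P_Z^n(\bz)}M\Big|,\qquad
\ell(P^n,\eps)=\sup\{\log M:\ d(f|P^n)\le\eps\text{ for some }f\}.
\]
Throughout the paper, $P$ is regular and
\begin{equation}\label{eq:regime}
\eps=e^{-t},\qquad n^{1/3}\log n\le t=o(n),\qquad \theta=\sqrt{t/n}.
\end{equation}
Thus $\theta\to0$ and $\log n=o(\theta t)$. Inequalities are meant for large $n$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $t$ or $f$, and all error terms are uniform in $f$.

A type $T$ has probability between $n^{-C}e^{-nD(T\|P)}$ and $e^{-nD(T\|P)}$. For $\bz$ of type $T_Z$, the number $N_T$ of strings $\bx$ such that $(\bx,\bz)$ has type $T$ lies between $n^{-C}e^{nH_T(X|Z)}$ and $e^{nH_T(X|Z)}$ \cite{ck}.

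Let $\imath=-\log P(X|Z)$. Denote its mean, variance and third central moment by $H$, $V$ and $V_3$, and let $U=\E\,\mathrm{Var}(\imath|Z)$. Since $X$ and $Z$ are dependent, $\imath$ is a function of neither variable alone. Hence $U>0$ and $\mathrm{Var}\,\E[\imath|X]<V$.

\subsection{Exponential Bound and Hybrid Bound}

The exponential bound \cite{h13}, \cite[Theorem 5]{wh} states that, for $0<\rho\le1/2$,
\begin{equation}\label{eq:exp}
\ell(P^n,\eps)\ge\frac{-n\phi(\rho)+\log(2\eps/3)}\rho-1,\qquad
\phi(\rho)=\log\sum_zP_Z(z)\Big(\sum_xP(x|z)^{\frac1{1-\rho}}\Big)^{1-\rho}.
\end{equation}
Define $Q$ by taking $Q(x|z)$ proportional to $P(x|z)^{1/(1-\rho)}$, and $Q_Z(z)$ proportional to the $z$th summand in $\phi$. Substitution shows that every distribution $T$ satisfies
\begin{equation}\label{eq:var}
D(T\|P)+\rho H_T(X|Z)=-\phi(\rho)+D(T_Z\|Q_Z)+(1-\rho)D(T_{X|Z}\|Q_{X|Z}|T_Z).
\end{equation}
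Taylor expansion gives
\begin{equation}\label{eq:taylor}
Q=P\,(1-\rho(\imath-H))+O(\rho^2),\qquad
\phi(\rho)=-\rho H+\frac{\rho^2V}2-\rho^3\Big(\frac{V_3}6-\frac U2\Big)+O(\rho^4).
\end{equation}
From now on, $\rho$ is the small solution of $nD(Q\|P)=t$. Then $\rho=\theta\sqrt{2/V}\,(1+O(\theta))$, and
\begin{equation}\label{eq:l0}
\ell_0:=nH_Q(X|Z)=\frac{-n\phi(\rho)-t}\rho
=nH-\sqrt{2nVt}+\Big(\frac{V_3}{3V}-\frac UV\Big)t+O(\theta t).
\end{equation}

The hybrid bound \cite[Theorem 6]{wh} equals $\ell_0+o(t)$. Indeed, the substitution that follows that theorem, made with the optimal reference distribution $R_Z$, shows that it is at least the bound (\ref{eq:exp}). On the other hand, it is a guarantee for every universal family, including uniformly random $f$. For such $f$ and $M\ge2N_T$, Jensen's inequality lets us discard all types but $T$, and counting empty bins gives $\E d(f|P^n)\ge\Pr[T]/2$. A type at distance $O(\theta\log n/t)$ from $Q$, in the direction of $P$, has $\Pr[T]>2\eps$ and $\log N_T=\ell_0+o(t)$.

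\subsection{Min-Entropy Converse}

In the notation of \cite{wh}, the converse is $\ell(P^n,\eps)\le H_{\min}^\eps(P^n|P_Z^n)$. Capping the posterior probabilities shows that this entropy lies between the inf-spectral entropies $H_{\rm s}^\eps$ and $H_{\rm s}^{2\eps}+\log2$. The Cram\'er rate function of $\imath$ at $H-\Delta$ is $\Delta^2/(2V)+V_3\Delta^3/(6V^3)+O(\Delta^4)$. The method of types therefore gives
\begin{equation}\label{eq:hmin}
H_{\min}^\eps(P^n|P_Z^n)=\ell_0+\frac UV\,t+o(t).
\end{equation}

\subsection{Hermite Functions}

The orthonormal Hermite functions $h_k$ have the generating function
\[
{\cal H}_w(s)=\sum_{k\ge0}h_k(s)\frac{w^k}{\sqrt{k!}}=\pi^{-1/4}e^{-s^2/2+\sqrt2ws-w^2/2},
\qquad \sup_{s\in\mathbb R}|{\cal H}_w(s)|\le e^{|w|^2/2}.
\]
For vector arguments, $h_k$ and ${\cal H}_w$ denote products over the coordinates. For $\alpha\ge0$, let
\[
J(\alpha,s)=\sum_i\int_0^{|s_i|}\sqrt{(v^2-2\alpha_i)_+}\,dv .
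\]
This function is continuous, is convex in $\alpha$, and satisfies $J(t\alpha,\sqrt t\,s)=tJ(\alpha,s)$. In one dimension,
\begin{equation}\label{eq:J}
J\Big(\frac{s^2}{2\cosh^2\vartheta},s\Big)=\frac{s^2}2\Big(\tanh\vartheta-\frac\vartheta{\cosh^2\vartheta}\Big),\qquad\vartheta\ge0.
\end{equation}

\begin{lemma}\label{lem:herm}
The following hold in one dimension.

(a) For $\nu>0$, the sum $\sum_ke^{-\nu k}h_k(s)h_k(s')$ is a constant multiple of $\exp\big(-\frac{(s^2+s'^2)\cosh\nu-2ss'}{2\sinh\nu}\big)$.

(b) $|h_k(s)|\le e^{-J(k+1/2,\,s)}$.

(c) If $0<2\alpha<s^2$, then $|h_{\lfloor\alpha t\rfloor}(s\sqrt t+o(\sqrt t))|=e^{-tJ(\alpha,s)+o(t)}$.
\end{lemma}
\begin{IEEEproof}
Part (a) is Mehler's formula. Part (c) follows from the Plancherel--Rotach formula \cite[Theorem 8.22.9]{szego}. For (b), the bound $|h_k|\le1$ is classical. For $s>\sqrt{2k+1}$, the equation $h_k''=(s^2-2k-1)h_k$ and decay at infinity show that $h_k\ne0$ and $g=-h_k'/h_k>0$. We have $g'=g^2-(s^2-2k-1)$. If the right side were negative at some point, $g$ would go on to reach zero. Hence $g\ge\sqrt{s^2-2k-1}$, and we integrate.
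\end{IEEEproof}

\section{Optimal Key Length}\label{sec:main}

The singular value decomposition of the conditional expectation gives orthonormal mean-zero functions $F_i$ of $X$, and orthonormal mean-zero functions $G_i$ of $Z$, for $1\le i\le|{\cal X}|-1$, such that
\[
\E[F_i(X)|Z]=r_iG_i(Z),\qquad \E[G_i(Z)|X]=r_iF_i(X).
\]
By regularity, the canonical correlations $r_i$ lie in $(0,1)$. Put
\[
\sigma_i=\sqrt{1-r_i^2},\qquad \lambda_i=\operatorname{artanh}\sigma_i,\qquad
b_i=\E[\imath F_i(X)],\qquad \xi_i=-b_i\sqrt{2/(V\sigma_i)}.
\]
Operations on these vectors are coordinatewise, except for the inner product ``$\cdot$'' and the norm $|\cdot|$.

\begin{definition}
The \emph{gain} of $P$ is
\begin{equation}\label{eq:gamma}
\Gamma=\min\{J(\alpha,\xi):\ \alpha\ge0,\ \lambda\cdot\alpha+J(\alpha,\xi)\le1\}.
\end{equation}
\end{definition}

This convex program is strictly feasible. By (\ref{eq:J}), the point $\alpha^\circ=r^2\xi^2/2$ satisfies
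\begin{equation}\label{eq:slater}
\lambda\cdot\alpha^\circ+J(\alpha^\circ,\xi)=|b|^2/V=\mathrm{Var}\,\E[\imath|X]/V<1.
\end{equation}

\begin{theorem}\label{thm:main}
If $P$ is regular and $n^{1/3}\log n\le t=o(n)$, then
\[
\ell(P^n,e^{-t})=nH-\sqrt{2nVt}+\Big(\frac{V_3}{3V}-\frac UV+\Gamma\Big)t+o(t).
\]
\end{theorem}

Since $J(\alpha,\xi)=0$ exactly when $\alpha\ge\xi^2/2$, we obtain a criterion for the hybrid bound.

\begin{corollary}\label{cor:crit}
Under the same assumptions, the hybrid bound is within $o(t)$ of $\ell(P^n,e^{-t})$ if and only if
\begin{equation}\label{eq:crit}
\frac1V\sum_ib_i^2\,\frac{\operatorname{artanh}\sigma_i}{\sigma_i}\le1 .
\end{equation}
This holds, in particular, if $\E[\imath|X=x]$ does not depend on $x$.
\end{corollary}

The theorem also applies to small positive exponents.

\begin{corollary}
For regular $P$, the lower and upper limits of $\frac1n\ell(P^n,e^{-nE})$ as $n\to\infty$ are both of the form
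\[
H-\sqrt{2VE}+\Big(\frac{V_3}{3V}-\frac UV+\Gamma\Big)E+o(E)\qquad(E\downarrow0).
\]
\end{corollary}
\begin{IEEEproof}
Otherwise there are $E_k\to0$ and arbitrarily fast growing $n_k$ along which $t=n_kE_k$ violates Theorem \ref{thm:main}.
\end{IEEEproof}

Both parts of the proof use the following notation. Let
\[
u(\bx)=n^{-1/2}\sum_jF(x_j),\qquad y(\bz)=n^{-1/2}\sum_jG(z_j),\qquad
p(u,y)=\exp\Big(-\sum_i\frac{u_i^2-2r_iu_iy_i+y_i^2}{2\sigma_i^2}\Big).
\]
By (\ref{eq:taylor}), $u/\sqrt\sigma=\xi\sqrt t+o(\sqrt t)$ on types within $o(\theta)$ of $Q_X$. Lemma \ref{lem:herm}(a) with $\nu=\lambda_i$ gives
\begin{equation}\label{eq:svd}
\int p(u,y)\,h_k(y/\sqrt\sigma)\,dy=Ce^{-\lambda\cdot k}h_k(u/\sqrt\sigma),
\end{equation}
where $C$ does not depend on $k$.

For $0\le\tau\le1/2$, let $P^\tau=(1-\tau)P+\tau P_X\times P_Z$. These sources form a compact family of regular sources. Data processing gives $d(f|(P^\tau)^n)\le d(f|P^n)$. Suppose that $\tau=O(\theta)$, that the type of $\bz$ is within $O(\theta)$ of $P_Z$, and that $\zeta$ is a complex vector of norm $O(\sqrt t)$. Expanding each factor of the product shows that, under $P^\tau$,
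\begin{equation}\label{eq:cum}
\E[e^{\zeta\cdot u(\bX)}|\bZ=\bz]=\exp\Big(\sum_i\big(r_iy_i(\bz)\zeta_i+\tfrac12\sigma_i^2\zeta_i^2\big)+O(\theta t)\Big).
\end{equation}
The type of such a $\bz$ has probability at most $e^{-|y(\bz)|^2/2+o(t)}$. Equality holds in this estimate if the type is within $o(\theta)$ of $P_Z\,(1+\mathrm{span}\{G_i\})$.

\section{Converse Part}\label{sec:conv}

Fix $f$ with $d(f|P^n)\le\eps$. Then $M\le2|{\cal X}|^n$, since otherwise more than half of the key values are unused.

The first lemma limits the help that the key gives in estimating symbols. Fix a source $P^\tau$ and a letter $x_0$. Let $v=v(S,\bZ)\in[-1,1]^n$ satisfy
\begin{equation}\label{eq:adm}
\sum_jv_jP^\tau(x_0|Z_j)=0,\qquad |v|^2\le\kappa n,
\end{equation}
and put $\beta=\frac1n\sum_jv_j\mathbf 1[X_j=x_0]$. Let ${\cal A}$ be the event that $\beta\ge\kappa$ and that the type of $(\bX,\bZ)$ is within $\ell_1$-distance $2\theta$ of $P^\tau$. Let $\pi(\kappa)$ be the supremum of $(P^\tau)^n({\cal A})$ over $\tau$, $x_0$ and $v$.

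\begin{lemma}\label{lem:est}
(a) There is $\delta_0>0$ such that $\pi(\theta/\delta)\le Cn\eps\,e^{C\delta^{3/2}t}$ for $\theta\le\delta\le\delta_0$.

(b) For every fixed $\delta\ge1$, we have $\pi(\theta/\delta)\le\eps\,e^{o(t)}$.
\end{lemma}

Write $H(S|\bZ,T)$ for the equivocation when $(\bX,\bZ)$ is uniform on the class of the joint type $T$. Call two types \emph{adjacent} if one is obtained from the other by changing one symbol of $\bz$.

\begin{lemma}\label{lem:step}
Let $T,T'$ be adjacent, and suppose that $nD(T'\|P^\tau)\le(1-\gamma)t+\log n$ for some $\tau\in[0,1/2]$ and $\gamma\in[0,1]$. Then $H(S|\bZ,T')-H(S|\bZ,T)$ is at most

(a) $C$ in all cases;

(b) $C\theta\gamma^{-2/3}$ if $\gamma t\ge C\log n$;

(c) $o(\theta)$ if $\gamma$ is bounded away from zero.
\end{lemma}

The last lemma bounds the equivocation at the end of the path.

\begin{lemma}\label{lem:end}
For every $a>\Gamma$ there is a constant $K$ with the following property. If $\tau=K\theta$ and the type $T$ is within $O(1/n)$ of $Q_XP^\tau_{Z|X}$, then $\log M-H(S|\bZ,T)\le at+o(t)$.
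\end{lemma}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:main}]
Fix $a>\Gamma$, take $K$ from Lemma \ref{lem:end}, and put $L=\lceil\theta n\rceil$. Consider the distributions
\[
Q_l=(1-l/L)\,Q+(l/L)\,Q_XP_{Z|X},\qquad Q_{L+l}=Q_XP^{K\theta l/L}_{Z|X}\qquad(0\le l\le L).
\]
They all have $X$-marginal $Q_X$, and consecutive ones differ by $O(1/n)$. Round $Q_X$ to a type. Then round each $Q_l$, row by row, to a type $T_l$ with that marginal. We can pass from $T_l$ to $T_{l+1}$ by $O(1)$ steps between adjacent types, all within $O(1/n)$ of $Q_l$.

We have $nD(Q_X\|P_X)=(|b|^2/V+o(1))t$. By (\ref{eq:slater}), this is at most $(1-c_0)t$ for some $c_0>0$. Hence Lemma \ref{lem:step} applies on the second half of the path with $\gamma=c_0$. By convexity of the divergence, it applies on the first half with $\tau=0$ and $\gamma=c_0l/L$.

Fix a small $\eta>0$ and add up the increments.
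\begin{itemize}
\item The indices $l\le CL\log n/t$ contribute $O(\log n/\theta)=o(t)$, by (a).
\item The other indices $l\le\eta L$ contribute at most $C\theta\sum_{1\le l\le\eta L}(l/L)^{-2/3}\le C\eta^{1/3}t$, by (b).
\item The remaining indices contribute $o(\theta L)=o(t)$, by (c).
\end{itemize}
Also $H(S|\bZ,T_0)\le\log N_{T_0}\le\ell_0+O(1)$. Lemma \ref{lem:end} at $T_{2L}$ now gives
\[
\log M\le\ell_0+at+C\eta^{1/3}t+o(t).
\]
Let $\eta\downarrow0$ and $a\downarrow\Gamma$, and use (\ref{eq:l0}).
\end{IEEEproof}

\section{Direct Part}\label{sec:dir}

If $\Gamma=0$, the lower bound is (\ref{eq:exp}). For $\Gamma>0$ we use a rare random event that is almost independent of $\bZ$, but is almost certain on the $X$-types near $Q_X$.

\begin{lemma}\label{lem:bit}
For $0<a<\Gamma$ there are $\eta>0$ and functions $g:{\cal X}^n\to[0,1]$, depending only on the type, such that
\[
\E\big|\E[g(\bX)|\bZ]-e^{-at}\big|\le\eps/4,
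\]
and such that $1-g\le e^{-\eta t}$ on all types within $\ell_1$-distance $\eta\theta$ of $Q_X$.
\end{lemma}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix $0<a'<a<\Gamma$, and let $M=\lfloor e^{\ell_0+a't}\rfloor$. Split ${\cal S}$ into groups ${\cal S}_1$ and ${\cal S}_0$ of sizes $M_1=\lceil e^{-at}M\rceil$ and $M_0=M-M_1$. Put $g_1=g$ and $g_0=1-g$. Independently for each $\bx$, select group $j$ with probability $g_j(\bx)$, and let $f(\bx)$ be uniform on ${\cal S}_j$.

By Lemma \ref{lem:bit}, the mean of $P_{S\bZ}$ over $f$ is within $\eps/4+1/M$ of the ideal distribution. It remains to bound the fluctuation around this mean. Fix $\bz$, a compatible joint type $T$, and $s\in{\cal S}_j$. The number of strings $\bx$ of joint type $T$ with $f(\bx)=s$ is binomial with mean $m=N_Tg_j/M_j$. Its mean absolute deviation is at most $\min\{2m,\sqrt m\}\le2m^{1-\rho}$. The contribution of $(T,j)$ to $\E d(f|P^n)$ is therefore at most
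\begin{equation}\label{eq:term}
\Pr[T]\,g_j^{1-\rho}(M_j/N_T)^\rho\le n^C\eps\,g_j^{1/2}\,(M_je^{-\ell_0})^\rho\,e^{-nD(T\|Q)/2},
\end{equation}
where we used (\ref{eq:var}) and (\ref{eq:l0}).

For $j=1$, the factor $(M_1e^{-\ell_0})^\rho\le2e^{-(a-a')\rho t}$ is smaller than every power of $n$. For $j=0$, the corresponding factor is $e^{o(t)}$. In that case either $g_0\le e^{-\eta t}$, or Pinsker's inequality gives $nD(T\|Q)\ge\eta^2t/2$. There are polynomially many types, so the sum of (\ref{eq:term}) is $o(\eps)$. Hence some $f$ has $d(f|P^n)\le\eps$. Finally, let $a'\uparrow\Gamma$.
\end{IEEEproof}

\section{Numerical Calculation}\label{sec:num}

Let $X$ be binary, and let $Z$ be its output through a binary symmetric channel with crossover probability $q\in(0,1/2)$. There is one canonical correlation. If (\ref{eq:crit}) fails, then (\ref{eq:J}) gives
\[
\Gamma=\frac{b^2}{V\sigma}\Big(\tanh\vartheta-\frac\vartheta{\cosh^2\vartheta}\Big),
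\quad\text{where $\vartheta\in(0,\lambda)$ solves}\quad
\tanh\vartheta+\frac{\lambda-\vartheta}{\cosh^2\vartheta}=\frac{V\sigma}{b^2}.
\]
The table compares the true gain $\Gamma$ with the gain $U/V$ allowed by the min-entropy converse (\ref{eq:hmin}).

\begin{center}
\begin{tabular}{ccccc}
\hline
$P_X(1)$ & $q$ & left side of (\ref{eq:crit}) & $\Gamma$ & $U/V$\\
\hline
0.5 & 0.11 & 0 & 0 & 1\\
0.1 & 0.11 & 0.533 & 0 & 0.773\\
0.1 & 0.3 & 1.824 & 0.380 & 0.940\\
0.1 & 0.4 & 2.723 & 0.785 & 0.985\\
\hline
\end{tabular}
\end{center}

The first row is the source plotted in \cite{wh}. For that source, in the regime (\ref{eq:regime}), every function falls short of the smooth min-entropy by at least $(1-o(1))\log(1/\eps)$. In the last two rows, neither of the earlier bounds is tight.

\section{Conclusions}

For regular sources in the regime (\ref{eq:regime}), the hybrid bound can be improved by $(\Gamma+o(1))\log(1/\eps)$ and by no more. The improvement is positive exactly when (\ref{eq:crit}) fails. The analysis is asymptotic and gives no numerical converse at short block lengths. It also does not determine the exact exponent at a fixed rate, and it does not cover non-regular sources or quantum side information.

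\appendix

\subsection{Proof of Lemma \ref{lem:est}}

We write $P$ for $P^\tau$. All constants can be chosen uniformly in $\tau$. Let $\bar\E$ denote expectation when $S$ is uniform and independent of $(\bX,\bZ)$. We construct nonnegative functions that are large on ${\cal A}$ and have small $\bar\E$-expectation. Security then transfers the smallness to $\E$.

\emph{Tests.} A \emph{probe} is a random pair $a=(j,z')$, where $j$ is uniform on $\{1,\dots,n\}$ and $z'\sim P_Z$ is independent of $j$. Put $L_a=P(x_j|z')/P(x_j|z_j)$. A \emph{test} of length $m$ and norm at most $B$ is a function
\[
h(s,\bx,\bz)=\E_{a_1,\dots,a_m}\Big[\omega(s,\bz;a_1,\dots,a_m)\prod_lL_{a_l}\Big],\qquad|\omega|\le B,
\]
where the probes are independent. When tests are multiplied, lengths add and norms multiply. We claim that
\begin{equation}\label{eq:transfer}
|\E h-\bar\E h|\le2\eps B\,e^{C_0m^2/n}.
\end{equation}

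To see this, fix the probes and consider $P^n(\bx|\bz)\prod_lL_{a_l}$, which is a product over positions. A position that is not probed contributes $P(x_j|z_j)$. A position probed once contributes $P(x_j|z')$. A position probed $k\ge2$ times contributes a function of $x_j$ bounded by $C^k$. By regularity, that function equals $\sum_{z''}P_Z(z'')c(z'')P(x_j|z'')$ with $|c(z'')|\le C_1^{k-1}$ for a constant $C_1$.

Let $\bz^*$ be $\bz$ with the symbols $z'$ and $z''$ substituted, and let $R$ be $m$ minus the number of distinct probed positions. Then
\[
\Big|\sum_\bx\Big(\mathbf 1[f(\bx)=s]-\frac1M\Big)P^n(\bx|\bz)\prod_lL_{a_l}\Big|
\le C_1^R\,\E_{z''}\Big|P_{S|\bZ}(s|\bz^*)-\frac1M\Big|.
\]
Given the probed positions, $\bz^*$ has law $P_Z^n$. Summing over $s$ and averaging gives $|\E h-\bar\E h|\le2\eps B\,\E C_1^R$. Each probe repeats an earlier position with conditional probability at most $m/n$. Hence $\E C_1^R\le(1+C_1m/n)^m$, which proves (\ref{eq:transfer}).

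\emph{Two statistics.} Let $\mu=\E_aL_a=\frac1n\sum_jP_X(x_j)/P(x_j|z_j)$. On ${\cal A}$ we have $|\mu-1|\le C\theta$. By regularity, there are $w:{\cal Z}\to[-1,1]$ and $c_1\in(0,1]$ with $\sum_zP_Z(z)w(z)P(x|z)=c_1\mathbf 1[x=x_0]$. Put $\psi(a)=v_jP(x_0|z_j)w(z')$. Then
\[
|\psi|\le1,\qquad \E_a[\psi L_a]=c_1\beta,\qquad \E_a[\psi^2L_a]\le C\kappa .
\]
Under $\bar\E$, given $(S,\bZ)$, both $\mu-1$ and $\beta$ are centered sums of independent terms. For $\beta$, this uses (\ref{eq:adm}). By Hoeffding's lemma they are sub-Gaussian, with variance proxies $C/n$ and $\kappa/n$. In particular,
\begin{equation}\label{eq:mom}
\bar\E\mu^k\le e^{Ck^2/n},\qquad \bar\E\beta^{2k}\le(Ck\kappa/n)^k .
\end{equation}

\emph{Proof of (b).} Here constants may depend on $\delta$, and $\kappa=\theta/\delta\to0$. Split $[\kappa,1]$ into at most $n$ dyadic intervals, and scale $v$ down for each of them. It then suffices to treat ${\cal A}\cap\{\beta<2\kappa\}$.

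Let $m=\lfloor1/(4\kappa)\rfloor$ and $\chi=\E_a[(\sqrt{1-\psi^2}+\mathrm i\psi)L_a]$. We have $\operatorname{Im}\chi=c_1\beta$ and $\mu-C\kappa\le\operatorname{Re}\chi\le|\chi|\le\mu$. The function $g=\operatorname{Im}(\chi^m)$ is a test of length $m$ and norm at most one. On the event considered, $m\arg\chi\in[c_1/16,1]$ and $|\chi|^m\ge c$, so $g\ge c$.

Take $N=\lceil2t/\log(1/\theta)\rceil=o(t)$ and $h=g^{2N}$. Note that $(Nm)^2/n=O(N)$. Since $|g|\le m|\beta|\mu^{m-1}$, the Cauchy--Schwarz inequality and (\ref{eq:mom}) give
\[
\bar\E h\le(Cm^2N\kappa/n)^N\le(C\theta)^N\le\theta^{N/2}\le\eps .
\]
By (\ref{eq:transfer}), $\E h\le\eps e^{O(N)}$. Markov's inequality completes the proof of (b).

\emph{Proof of (a).} Put $\kappa=\theta/\delta$ and
\[
m=\Big\lceil\frac{A\log(1/\delta)}\kappa\Big\rceil,\quad \eta=A'\delta\log\frac1\delta,\quad
N=\lceil t\rceil,\quad N_1=\lceil5\eta N\rceil,\quad N_2=\lceil20N/\eta\rceil .
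\]
We choose large constants $A$, $K$, $A'$ in this order, and then $\delta_0$ so small that $\eta\le1/10$. We have $m\theta\le2A\eta/A'$, $\delta\le\eta/A'$, $\eta\ge n^{-1/3}$, and $N_1+2N_2\le50t/\eta$.

\emph{Step 1: two threshold tests.} Under the probe law with density $L_a/\mu$, the variable $\psi$ has mean $c_1\beta/\mu$ and second moment at most $C_2\kappa$. Define tests $g_0,g_1$ of length $m$ by the indicator functions
\[
\omega_0=\mathbf 1\Big[\sum_l\psi(a_l)\le\tfrac{c_1m\kappa}4,\ \sum_l\psi(a_l)^2\le2C_2m\kappa\Big],\qquad
\omega_1=\mathbf 1\Big[\sum_l\psi(a_l)\ge\tfrac{c_1m\kappa}2,\ \sum_l\psi(a_l)^2\le2C_2m\kappa\Big].
\]
They are nonnegative, and $g_0+g_1\le\mu^m$. If $|\mu-1|\le1/4$ and $A$ is large, Bernstein's inequality gives
\begin{equation}\label{eq:thr}
\beta\le\kappa/8\ \Rightarrow\ g_0\ge(1-\delta)\mu^m,\qquad
\beta\ge\kappa\ \Rightarrow\ g_1\ge(1-\delta)\mu^m .
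\end{equation}

The product $g_0g_1$ has norm at most $\delta$. To see this, average $\omega_1(a)\omega_0(a')$ over independent swaps of $a_l$ and $a_l'$. This does not change the test. The average vanishes unless $\sum_l(\psi(a_l)-\psi(a_l'))^2\le8C_2m\kappa$. In that case it is at most the probability that $\sum_l\pm(\psi(a_l)-\psi(a_l'))\ge c_1m\kappa/4$. By Hoeffding's inequality this is at most $e^{-c_1^2m\kappa/(256C_2)}\le\delta$. It follows that $g_1^{N_1}g_0^k$ has norm at most $\delta^{\min\{N_1,k\}}$.

\emph{Step 2: a polynomial.} Let
\[
W(s)=\Big(\frac{1-s}{1-(1-\eta)s}\Big)^N=\sum_{k\ge0}W_ks^k .
\]
On the circle $|s|=1+\eta/2$, the modulus of the fraction is largest at a real point, and is at most $1/(1-\eta)$. On the circle $|s|=4\delta$, it is at most $1+8\eta\delta$. Cauchy's estimate gives
\begin{equation}\label{eq:coef}
|W_k|\le e^{2\eta N-\eta k/3},\qquad |W_k|\le e^{8\eta\delta N}(4\delta)^{-k}.
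\end{equation}
Let $\tilde W$ be the truncation of $W$ at degree $N_2$. The first bound gives $|W-\tilde W|\le e^{-2N}$ on $|s|\le1+\eta/8$. The fraction has modulus at most $1/7$ when $|s-1|\le\eta/8$, and is at least $1-4\eta\delta$ on $[0,2\delta]$. Hence
\begin{equation}\label{eq:poly}
|\tilde W(s)|\le e^{-N}\ \text{ for }|s-1|\le\eta/8,\qquad
\tilde W(s)\ge\tfrac12e^{-8\eta\delta N}\ \text{ for }0\le s\le2\delta .
\end{equation}
We use the nonnegative function $h=g_1^{N_1}\tilde W(g_0)^2$. On ${\cal A}$, (\ref{eq:thr}) gives $g_1\ge e^{-\eta}$ and $g_0\le2\delta$. Thus $h\ge c\,e^{-C\eta^2t}$ on ${\cal A}$.

\emph{Step 3: the bound $\bar\E h\le2\eps$.} Suppose first that $|\mu-1|\le K\theta$ and $\beta\le\kappa/8$. For large $A'$, (\ref{eq:thr}) gives $|g_0-1|\le\eta/8$ and $g_1\le1+\eta/8$. Then $h\le\eps$ by (\ref{eq:poly}).

Since $\kappa n\ge t/\theta$, the complementary event has probability at most $3e^{-cK^2t}$. By (\ref{eq:coef}), we always have $h\le e^t\max\{1,\mu\}^{50tm/\eta}$. Moreover, $(tm/\eta)^2/n\le(2A/A')^2t$. So (\ref{eq:mom}) gives $\bar\E h^2\le2e^{3t}$ for large $A'$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $\eps$ when $K$ is large.

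\emph{Step 4: transfer.} For $k\le2N_2$ and large $A'$, we have $C_0(N_1+k)^2m^2/n\le(N_1+k)\eta/6$. Apply (\ref{eq:transfer}) to each term $g_1^{N_1}g_0^k$ of $h$, bounding its norm by $\delta^{N_1}+\delta^k$. By (\ref{eq:coef}),
\begin{align*}
|\E h-\bar\E h|
&\le2\eps\,e^{\eta N_1}\Big[\delta^{N_1}\Big(\sum_k|W_k|e^{\eta k/6}\Big)^2+\Big(\sum_k|W_k|(2\delta)^k\Big)^2\Big]\\
&\le2\eps\,e^{\eta N_1}\big[e^{-5\eta N}e^{4\eta N}(7/\eta)^2+4e^{16\eta\delta N}\big]
\le Cn\eps\,e^{C\eta^2t}.
\end{align*}
Markov's inequality and $\eta^2\le C\delta^{3/2}$ give (a). \qed

\subsection{Proof of Lemma \ref{lem:step}}

Suppose that $T'$ arises from $T$ by changing a pair $(x_0,z_0)$ into $(x_0,z_1)$. Let $(\bX,\bZ)$ be uniform on the class of $T$. Choose a position $A$ uniformly among those carrying $(x_0,z_0)$, and obtain $\bZ'$ by writing $z_1$ there. Then $(\bX,\bZ')$ is uniform on the class of $T'$, and $A$ is uniform among its positions carrying $(x_0,z_1)$. The pairs $(\bZ,A)$ and $(\bZ',A)$ determine each other, so
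\[
H(S|\bZ')-H(S|\bZ)=I(S;A|\bZ')-I(S;A|\bZ)\le I(S;A|\bZ').
\]

Let $n_1=nT'_Z(z_1)$ and $n_2=nT'(x_0,z_1)$. Both are of order $n$, because Pinsker's inequality puts $T'$ within $2\theta$ of $P^\tau$. Put $v_j=\Pr[X_j=x_0|S,\bZ']-n_2/n_1$ if $Z'_j=z_1$, and $v_j=0$ otherwise. Then $\sum_jv_j=0$. Given $(S,\bZ')$, the position $A$ equals such a $j$ with probability $1/n_1+v_j/n_2$. Bounding divergence by $\chi^2$-divergence, we get
\[
I(S;A|\bZ')\le\frac{n_1}{n_2^2}\,\E|v|^2\le\frac Cn\,\E|v|^2 .
\]
This proves (a).

Suppose that $\E|v|^2>4\kappa n$. Then $|v|^2\ge2\kappa n$ with probability at least $2\kappa$. On that event, replace $v$ by $v\sqrt{\kappa n}/|v|$. For all other pairs $(s,\bz)$, use the zero vector. The new vector satisfies (\ref{eq:adm}). On that event, its statistic $\beta\le1$ has conditional mean $\sqrt{\kappa|v|^2/n}\ge\sqrt2\kappa$. Hence $\Pr[\beta\ge\kappa|T']\ge\kappa^2/2$, and
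\[
\pi(\kappa)\ge\tfrac12\kappa^2n^{-C}\eps\,e^{\gamma t}.
\]

For (b), take $\kappa=\theta/\delta$ with $\delta=c\gamma^{2/3}$ and $c$ small. If $\delta\ge\theta$, the last inequality contradicts Lemma \ref{lem:est}(a). If $\delta<\theta$, then $\E|v|^2\le\kappa n$ holds trivially. For (c), the inequality contradicts Lemma \ref{lem:est}(b) for every fixed $\delta\ge1$. \qed

\subsection{Proof of Lemma \ref{lem:end}}

A minimizer in (\ref{eq:gamma}) can be taken with $\alpha\le\xi^2/2$. Move it slightly toward $\alpha^\circ$. By convexity and (\ref{eq:slater}), we obtain $\alpha$ with
\begin{equation}\label{eq:alpha}
J(\alpha,\xi)<a,\qquad\lambda\cdot\alpha+J(\alpha,\xi)<1,
\end{equation}
such that each coordinate has either $0<2\alpha_i<\xi_i^2$ or $\alpha_i=\xi_i=0$.

For $\bz$ of type $T_Z$, let ${\cal S}(\bz)=\{s:\Pr[S=s|\bz,T]>e^{at}/M\}$. This set has at most $e^{-at}M$ elements. With $\varrho=\Pr[S\in{\cal S}(\bZ)|T]$, we have
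\[
\log M-H(S|\bZ,T)\le at+\varrho\log M .
\]
Since $\log M=O(n)$, it suffices to prove $\varrho\le e^{-ct}$.

Let $\tilde\E$ be expectation under $(P^\tau)^n$, conditioned on $\bZ$ having type $T_Z$. Let $u_0,y_0$ be the values of $u,y$ on the class of $T$. Then $u_0=\sqrt\sigma\,\xi\sqrt t+o(\sqrt t)$ and $y_0=ru_0+o(\sqrt t)$. Write $u=u(\bX)$ and $\Delta=\mathbf 1[S\in{\cal S}(\bZ)]-|{\cal S}(\bZ)|/M$. We choose large constants $K_0,K_1,K$ in this order, and claim that, uniformly in the vector $y$,
\begin{equation}\label{eq:claim}
\Big|\tilde\E\Big[\Delta\,\frac{p(u,y)}{p(u,y_0)}\,;\ |u|\le K_0\sqrt t\Big]\Big|\le\eps\,e^{|y_0|^2/2+o(t)}.
\end{equation}

\emph{Proof of the claim.} If $|y|>K_1\sqrt t$, the ratio is at most $\eps$ on the range of $u$, and we are done. Otherwise put $\zeta=r(y-y_0)/\sigma^2$. As a function of $u$, the ratio is proportional to $e^{\zeta\cdot u}$. By (\ref{eq:cum}), the expectation in (\ref{eq:claim}) equals
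\[
e^{(|y_0|^2-|y|^2)/2+o(t)}\,\E_\zeta[\Delta;\,|u|\le K_0\sqrt t].
\]
Under $\E_\zeta$, the string $\bZ$ is uniform on its type class. Given $\bZ$, the $X_j$ are independent, with laws $P_\zeta(x|z)\propto P^\tau(x|z)e^{\zeta\cdot F(x)/\sqrt n}$. The conditional mean of $u$ is $ry_0+\sigma^2\zeta+o(\sqrt t)=ry+o(\sqrt t)$.

The event $|u|>K_0\sqrt t$ has $\E_\zeta$-probability at most $\eps e^{|y|^2/2}$. This is trivial if $|y|^2\ge2t$, and follows from Hoeffding's inequality otherwise. So it remains to show $|\E_\zeta\Delta|\le\eps e^{|y|^2/2+o(t)}$.

Write $P_\zeta(\cdot|z)-P^\tau(\cdot|z)=P_X\sum_ic_i(z)F_i$, where $c_i(z)=O(K_1\theta)$. Then
\[
P_\zeta(\cdot|z)=\sum_{z'}\Lambda(z'|z)P(\cdot|z'),\qquad
\Lambda(z'|z)=(1-\tau)\mathbf 1[z'=z]+P_Z(z')\Big(\tau+\sum_i\frac{c_i(z)}{r_i}G_i(z')\Big).
\]
Since $\tau=K\theta$ with $K$ large, $\Lambda$ is a channel. Let $\bZ'$ be the output of $\Lambda^n$ on $\bZ$. Then
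\[
|\E_\zeta\Delta|\le\E\,\frac12\sum_s\big|P_{S|\bZ}(s|\bZ')-1/M\big|,
\]
where $P_{S|\bZ}$ refers to the original source $P$.

The law of $\bZ'$ is uniform on each type class. Its mean type is within $O(1/n)$ of $P_Z(1+\mathrm{span}\{G_i\})$. Also $r\,\E y(\bZ')=\E_\zeta u$, so $\E y(\bZ')=y+o(\sqrt t)$. Each symbol is changed with probability $O(\theta)$. By Bernstein's inequality, the type of $\bZ'$ is within $\theta^{5/4}$ of its mean, except with probability $e^{-ct/\sqrt\theta}\le\eps$. Every such type has $P_Z^n$-probability $e^{-|y|^2/2+o(t)}$. On these types, the density of $\bZ'$ with respect to $P_Z^n$ is therefore at most $e^{|y|^2/2+o(t)}$. Now $d(f|P^n)\le\eps$ proves (\ref{eq:claim}).

\emph{Application of the claim.} Let $k=\lfloor\alpha t/2\rfloor$ and $\Psi(u)=h_k(u/\sqrt{2\sigma})^2\in[0,1]$. Square (\ref{eq:svd}) at the point $u/\sqrt2$, and use
\[
p(u/\sqrt2,y)\,p(u/\sqrt2,y')=p\big(u,(y+y')/\sqrt2\big)\,e^{-|(y-y')/\sigma|^2/4}.
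\]
This writes $\Psi$ as an integral of the functions $p(\cdot,y)$ against a signed measure. By Lemma \ref{lem:herm}(b), that measure has total variation at most $e^{t\lambda\cdot\alpha+o(t)}$. Integrate (\ref{eq:claim}) against it. Since $\Psi\ge0$, we may keep only the type $T$ in the term that contains $\mathbf 1[S\in{\cal S}(\bZ)]$. This gives
\[
\varrho\,\Psi(u_0)\frac{\Pr[T|T_Z]}{p(u_0,y_0)}
\le e^{-at}\,\tilde\E\Big[\frac1{p(u,y_0)};\,|u|\le K_0\sqrt t\Big]+\eps\,e^{t\lambda\cdot\alpha+|y_0|^2/2+o(t)}.
\]

Both $\Pr[T]$ and $p(u_0,y_0)$ equal $e^{-|u_0|^2/2+o(t)}$. The fraction on the left is therefore $e^{|y_0|^2/2+o(t)}$. By (\ref{eq:cum}) and the Chernoff bound, each of the polynomially many values of $u$ in the range has conditional probability at most $p(u,y_0)e^{|y_0|^2/2+o(t)}$. So the expectation on the right is at most $e^{|y_0|^2/2+o(t)}$. Finally, $\Psi(u_0)=e^{-tJ(\alpha,\xi)+o(t)}$ by Lemma \ref{lem:herm}(c). Altogether,
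\[
\varrho\le e^{tJ(\alpha,\xi)+o(t)}\big(e^{-at}+e^{-t+t\lambda\cdot\alpha}\big)\le e^{-ct}
\]
by (\ref{eq:alpha}). \qed

\subsection{Proof of Lemma \ref{lem:bit}}

\emph{Leakage of a Hermite function.} We first show that, for each fixed $K$ and uniformly in $\sum_ik_i\le Kt$,
\begin{equation}\label{eq:leak}
\E\big|\E[h_k(u(\bX)/\sqrt\sigma)|\bZ]\big|\le e^{-\lambda\cdot k+o(t)}.
\end{equation}
By Cauchy's estimate on the circles $|w_i|=e^{\lambda_i}\sqrt{k_i}$ and Stirling's formula, it is enough to prove, for complex $w=O(\sqrt t)$, that
\begin{equation}\label{eq:gen}
\E\big|\E[{\cal H}_w(u(\bX)/\sqrt\sigma)|\bZ]\big|\le e^{|e^{-\lambda}w|^2/2+o(t)}.
\end{equation}
We have $|{\cal H}_w|\le e^{O(t)}$. Hence the types of $\bZ$ farther than a large multiple of $\theta$ from $P_Z$ contribute at most one. Fix any other $\bz$, and let $y=y(\bz)$.

In each coordinate, ${\cal H}_w(u/\sqrt\sigma)$ is a constant multiple of
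\[
e^{-w^2/2}\int\exp\Big(\frac\sigma2\big(\zeta-w\sqrt{2/\sigma}\big)^2+\zeta u\Big)\,d\operatorname{Im}\zeta ,
\]
where the integral runs along any vertical line. Suppose that $e^{\zeta u}$ is replaced by $e^{ry\zeta+\sigma^2\zeta^2/2}$. The result is the expectation of ${\cal H}_w(u/\sqrt\sigma)$ for $u\sim{\cal N}(ry,\sigma^2)$. By (\ref{eq:svd}) and the symmetry of $p$, this expectation is $Ce^{|y|^2/2}{\cal H}_{e^{-\lambda}w}(y/\sqrt\sigma)$.

After the replacement, the exponent is a quadratic in $\zeta$ with a real leading coefficient. Choose the vertical line through its critical point, which is $O(\sqrt t)$. On this line the integrand has constant phase, so the integral of its modulus equals the modulus of its integral.

Now use the same lines for the true conditional expectation. Where $|\operatorname{Im}\zeta|\le K'\sqrt t$, (\ref{eq:cum}) shows that the modulus of the integrand changes by a factor $e^{o(t)}$. Elsewhere we use $|\E[e^{\zeta\cdot u}|\bz]|\le\E[e^{\operatorname{Re}\zeta\cdot u}|\bz]\le e^{O(t)}$. For large $K'$, the Gaussian weight makes that part at most one. Thus
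\[
\big|\E[{\cal H}_w(u(\bX)/\sqrt\sigma)|\bz]\big|\le e^{|y|^2/2+|e^{-\lambda}w|^2/2+o(t)}.
\]
The type of $\bz$ has probability at most $e^{-|y|^2/2+o(t)}$. Summing over types proves (\ref{eq:gen}).

\emph{Construction.} Since $a<\Gamma$, compactness gives $c_2>0$ such that every $\alpha\ge0$ satisfies
\begin{equation}\label{eq:dich}
J(\alpha,\xi)\ge a+3c_2\qquad\text{or}\qquad\lambda\cdot\alpha+J(\alpha,\xi)\ge1+3c_2 .
\end{equation}
Let ${\cal B}$ be a small cube centered at $\xi$, and let $\nu>0$ be small compared with its side. For a standard Gaussian vector $\mathbf N$, put
\[
\Phi(s)=\Pr\big[s\cosh\nu+\sqrt{\sinh\nu\cosh\nu}\,\mathbf N\in\sqrt t\,{\cal B}\big].
\]
Then $0\le\Phi\le1$. Moreover, $1-\Phi(s)\le e^{-ct}$ when $s/\sqrt t$ lies in the concentric cube of half the size.

Let $\|k\|=\sum_ik_i$. Lemma \ref{lem:herm}(a) gives the uniformly convergent expansion
\[
\Phi=\sum_k\Phi_kh_k,\qquad
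\Phi_k=Ce^{-\nu\|k\|}\int_{\sqrt t\,{\cal B}}e^{|s|^2\tanh(\nu)/2}h_k(s)\,ds .
\]
The function $J$ is uniformly continuous when its second argument is bounded. For small enough ${\cal B}$ and $\nu$, Lemma \ref{lem:herm}(b) therefore gives
\[
|\Phi_k|\le\exp\big(-\nu\|k\|-tJ(k/t,\xi)+c_2t\big).
\]

Let $\tilde\Phi$ consist of the terms with $\|k\|\le Kt$ and $J(k/t,\xi)<a+3c_2$. For large $K$, the discarded terms satisfy $\sup|\Phi-\tilde\Phi|\le e^{-at}$. For the retained terms, (\ref{eq:leak}) and (\ref{eq:dich}) give
\[
\E\big|\E[\tilde\Phi(u(\bX)/\sqrt\sigma)|\bZ]\big|\le e^{-(1+2c_2)t+o(t)}\le\eps/4 .
\]
Define
\[
g(\bx)=e^{-at}+(1-2e^{-at})\,\tilde\Phi(u(\bx)/\sqrt\sigma).
\]
Since $-e^{-at}\le\tilde\Phi\le1+e^{-at}$, this function takes values in $[0,1]$. It satisfies the leakage bound of the lemma. Finally, $1-g\le2e^{-at}+1-\Phi(u/\sqrt\sigma)$, which is at most $e^{-\eta t}$ within distance $\eta\theta$ of $Q_X$ when $\eta$ is small. \qed

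\end{document}
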